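# Inspection Game with Unknown Attack Resources: Tight Trade-offs Between Detectors and Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum inspection game with overlapping monitoring sets and location-specific detection probabilities, in which the defender knows the number of attacks only up to a factor $R$. We compare her expected number of undetected attacks with that of a defender who knows this number. If repeated inspections of a location fail independently, or if detection is perfect, then $t$ times as many detectors guarantee a ratio of $R^{1/(2^{t+1}-2)}$, and this exponent is optimal for every integer $t\ge1$. A constant ratio therefore costs a factor $(1+o(1))\log_2\ln R$ in detectors in the worst case, even if they are deployed in rounds and react to alarms. If detection is imperfect and each location can be used only once, the optimal exponent is $1/(2t)$. Finally, suppose that inspections can be repeated and detection probabilities are at most a constant $\bar p<1$. Then a convex program attains a constant ratio with $(1+o(1))\,\bar p^{-1}\ln\frac1{1-\bar p}\,\ln\ln R$ times as many detectors, and no polynomial-time algorithm improves the leading constant unless NP = RP.

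## 1. Introduction

### 1.1. Motivation

Operators of gas, water, and power networks randomize the positions of a few detectors to catch attacks on many components. Game-theoretic models of this task take the attacker's number of resources as an input. An operator can survey her network and test her sensors, but she can rarely tell whether she faces a lone saboteur or a large campaign.

The distinction matters. Against one attack, the defender must protect her weakest component. Against many attacks, she may do better by abandoning a few components and monitoring the rest very reliably. Dahan et al. [4] showed that this conflict disappears when detection is perfect and attacks are sufficiently few. Bahamondes and Dahan [1] developed algorithms for the general game with a known number of attacks, and proposed uncertainty about the adversary's resources as a direction for future work.

An operator who lacks this information can buy more equipment instead. We therefore ask: *How many additional detectors make up for not knowing the size of the attack?*

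### 1.2. Contributions

We compare two defenders. The first has $r_{\mathrm D}$ detectors and knows the attack budget. The second has $t\,r_{\mathrm D}$ detectors and knows only a range for the budget, whose endpoints differ by a factor of at most $R$. We call the worst-case ratio of their losses the *price of ignorance*.

Our main result determines this price within a factor of 18, for all $t$ and $R$, when inspections can be repeated (Theorem 1). For $t=1,2,3,4$ it is of order
$$R^{1/2},\qquad R^{1/6},\qquad R^{1/14},\qquad R^{1/30}.$$
The upper bound holds for arbitrary monitoring sets and detection probabilities. It comes from a defense in depth, in which the attacks that survive one layer of detectors form a smaller attack on the others. As a consequence, in a system of $m$ components, $O(\log\log m)$ layers come within a constant factor of the best single layer for every symmetric norm of the undetection probabilities at once (Corollary 1).

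The same exponent is optimal under perfect detection, and reacting to alarms between layers improves it by less than one more layer would (Theorem 2). Repetition is essential. If an imperfect location can be used only once, a constant ratio requires $\Theta(\log R)$ layers (Theorem 3).

These strategies are built from exact equilibria, which are hard to compute in general. For repeatable inspections with detection probabilities bounded away from one, we also determine the number of detectors that a polynomial-time defender needs for a constant ratio, including its leading constant, assuming NP ≠ RP (Theorem 4).

As in [1], all components have equal value. The lower bounds are worst-case statements, proved on instances with high detection rates.

## 2. Literature Review

Our game is that of Bahamondes and Dahan [1], who had earlier solved the case of disjoint monitoring sets [2]. Korzhyk et al. [14] and Xu [17] studied equilibrium computation in related security games. These works assume a known attack budget. Robust models such as that of Kiekintveld et al. [12] treat uncertain payoffs.

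The closest result is due to Dahan et al. [4]. Under perfect detection, they proved that equilibrium inspection strategies do not depend on the attack budget while it is below the size of a maximum set packing. We impose no such restriction.

A defender facing $r$ attacks loses the sum of her $r$ largest undetection probabilities. Our question thus belongs to simultaneous optimization, studied by Kumar and Kleinberg [15], Goel and Meyerson [8], and Gupta et al. [10]. A standard method there uses solutions for a geometric grid of values of $r$, at a logarithmic cost. That method gives the upper bound in Theorem 3. Theorem 1 needs exponentially fewer solutions, because undetection probabilities multiply. Its doubly exponential grid resembles those used for batched bandits [16].

Trading resources for information follows Bulow and Klemperer [3] and Kalyanasundaram and Pruhs [11]. The exponential relaxation in Section 6 is classical in search theory [13], and rounding by independent sampling is standard. Our hardness proof starts from the coverage gap of Feige [6], in the form used by Feige et al. [7].

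**Outline.** Section 3 presents the model, and Section 4 a composition inequality. Section 5 determines the price of ignorance, Section 6 treats polynomial-time methods, and Section 7 concludes. The proofs are in the appendix.

## 3. Model Description

A system has a set $\mathcal E$ of $m$ components and a finite set $\mathcal V$ of locations. A detector at $v\in\mathcal V$ monitors a set $\mathcal C_v\subseteq\mathcal E$. It detects each attack in that set independently with probability $p_v\in(0,1]$. Under a detector positioning $S$, an attack on $e$ goes undetected with probability
$$u(S,e)=\prod_{v\in S:\ e\in\mathcal C_v}(1-p_v).$$

We distinguish two models.

- In the *single-use* model, $S$ is a set. This is the formulation of [1].
- In the *repeatable* model, $S$ is a multiset and the product counts multiplicities. This describes several sensors at one site, or several passes of one drone. It is the special case of [1] in which every location has sufficiently many copies.

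The two models coincide under perfect detection, that is, when every $p_v=1$.

A *strategy with $k$ detectors* is a distribution $\sigma$ over positionings of size at most $k$. Its *undetection vector* is $u^\sigma=(\mathbb E_{S\sim\sigma}\,u(S,e))_{e\in\mathcal E}$. For $u\in[0,1]^{\mathcal E}$ and real $r\ge0$, let
$$W_u(r)=\max\Big\{\sum_e\rho_eu_e:\ \rho\in[0,1]^{\mathcal E},\ \sum_e\rho_e\le r\Big\},$$
and write $W_\sigma$ for $W_{u^\sigma}$. For an integer $r\le m$, the quantity $W_\sigma(r)$ is the sum of the $r$ largest entries of $u^\sigma$. It is the expected number of undetected attacks when an attacker with budget $r$ best responds to $\sigma$. The value of the game with $r_{\mathrm D}$ detectors and a known budget $r$ is therefore
$$V(r)=\min\{W_\sigma(r):\ \sigma\text{ has } r_{\mathrm D}\text{ detectors}\}.$$

An instance also specifies integers $1\le\underline r\le\bar r\le m$ that bound the attack budget. For $\alpha\ge1$, a strategy $\sigma$ is *$\alpha$-competitive* if
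$$W_\sigma(r)\le\alpha V(r)\qquad\text{for every integer } r\in[\underline r,\bar r].$$
Such a guarantee also holds in expectation under every prior on the budget.

For an integer $t\ge1$ and a real $R\ge1$, the *price of ignorance* $P_t(R)$ is the least $\alpha\ge1$ such that every instance with $\bar r\le R\,\underline r$ has an $\alpha$-competitive strategy with $t\,r_{\mathrm D}$ detectors. A defender with no information has $R=m$.

## 4. Preliminaries

Products and powers of vectors are taken entrywise. In the repeatable model, combining independent draws from $\sigma$ and $\sigma'$ gives the undetection vector $u^\sigma u^{\sigma'}$. We call the combined strategies *layers*.

**Lemma 1.** *For $u\in[0,1]^{\mathcal E}$, the function $W_u$ is concave, nondecreasing, and 1-Lipschitz. It vanishes at $0$ and is constant on $[m,\infty)$. Moreover, for $a\in[0,1]^{\mathcal E}$, $\eta\in(0,1]$, and $r>0$,*
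$$W_{au}(r)\le W_a\big(W_u(r)\big),\qquad W_{u^\eta}(r)\le r^{1-\eta}\,W_u(r)^\eta. \tag{1}$$

The first inequality says that the layer $u$ reduces $r$ attacks to a fractional attack of size at most $W_u(r)$, which is all that the layer $a$ must face.

As a pointwise minimum, $V$ inherits the properties in the first two sentences of Lemma 1. If $V(\underline r)=0$, then one strategy detects every attack, so our upper bounds may assume $V(\underline r)>0$. We define
$$\phi(r)=r/V(r),$$
the reciprocal of the equilibrium undetection rate. By concavity, $\phi$ is nondecreasing, and $\phi\ge1$.

## 5. The Price of Ignorance

### 5.1. Layered Inspection

Without additional detectors, the price has a closed form.

**Proposition 1.** *In both models, $P_1(R)=(1+\sqrt R)/2$ for every rational $R\ge1$.*

To use more detectors, fix a target ratio $\alpha\ge1$. Call a vector $a\in[0,1]^{\mathcal E}$ *admissible* if $W_a(\underline r)\le\alpha V(\underline r)$. Its *reach* is the supremum of all real $y$ such that $W_a\le\alpha V$ on $[\underline r,y]$. By continuity, a finite reach $y$ satisfies
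$$W_a(y)=\alpha V(y). \tag{2}$$

One might tune each new layer to the current reach $y$, where the existing layers begin to fail. Algorithm 1 tunes it to the larger budget $x$ with $V(x)=y$. The new layer then reduces $x$ attacks to $y$ attacks, which the existing layers can handle.

> **Algorithm 1: Layered Inspection** (for $\alpha>1$)
>
> 1. Let $y_0$ be the least real $r\ge\underline r$ with $\phi(r)\ge\alpha$. Set $z\leftarrow\alpha V(y_0)$.
> 2. Choose $x$ with $V(x)=z$, or set $x=m$ if there is none.
> 3. Add an independent layer that is optimal for the budget $x$.
> 4. Set $z$ to the reach of the product of the layers. Stop if $z\ge\bar r$, and otherwise return to Step 2.

We analyze it in a form that Section 6 will reuse. Let $\mathcal U\subseteq[0,1]^{\mathcal E}$ be any nonempty compact set, let $V(r)=\min_{u\in\mathcal U}W_u(r)$, and assume $V(\underline r)>0$.

**Lemma 2.** *Let $\alpha>1$. Some $u\in\mathcal U$ is admissible and has a reach $y$ that is either infinite or satisfies $y\ge\alpha^2\underline r$ and $\phi(y)\ge\alpha^2$.*

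**Lemma 3.** *Let $\alpha\ge1$ and $\eta\in(0,1]$, and let $a$ be admissible with finite reach $y$. For some $u\in\mathcal U$, the vector $au^\eta$ is admissible with reach $y'\ge y$, and either $y'=\infty$ or*
$$\phi(y')\ge\phi(y)^{1+\eta}\qquad\text{and, if }\eta=1,\qquad V(y')\ge y.$$

Each full layer thus at least squares $\phi$ at the reach, and multiplies the reach by at least this new value. Our main result shows that no other way of coordinating the detectors does essentially better.

**Theorem 1.** *In the repeatable model, for every integer $t\ge1$ and every $R\ge1$,*
$$\tfrac1{18}\,R^{1/(2^{t+1}-2)}\ \le\ P_t(R)\ \le\ R^{1/(2^{t+1}-2)}.$$

The lower bound uses only $t+1$ locations with nested monitoring sets, and at most $2R$ components.

**Corollary 1.** *In the repeatable model:*

1. *For each fixed $\alpha>1$, the least $t$ with $P_t(R)\le\alpha$ is $\log_2\ln R+O(1)$ as $R\to\infty$.*
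2. *Every instance has a strategy $\sigma$ with $t\,r_{\mathrm D}$ detectors such that $\|u^\sigma\|\le m^{1/(2^{t+1}-2)}\|u^{\sigma'}\|$, for every strategy $\sigma'$ with $r_{\mathrm D}$ detectors and every norm invariant under permutations and sign changes.*
3. *If $V(\underline r)>0$ and $\phi(\bar r)<\phi(\underline r)^{2^{t-1}}$, then some strategy with $t\,r_{\mathrm D}$ detectors is 1-competitive.*

For example, suppose that the equilibrium detection rate lies between 50% and 99% for all budgets under consideration. By part 3, four times as many detectors fully replace the missing information, whatever the size of the system.

### 5.2. Perfect Detection and Learning from Alarms

The upper bound of Theorem 1 applies to the perfect-detection game of [4], where its exponent remains optimal.

We also allow the defender to learn. An *adaptive* defender inspects for $t$ rounds, with $r_{\mathrm D}$ detectors in each, and observes after every round which attacks were detected. The attack is fixed before the first round. Her loss is the expected number of attacks never detected, and we again compare it with $V(r)$.

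**Theorem 2.** *For every integer $t\ge1$ and every $R\ge1$, there are instances with perfect detection and $\bar r\le R\,\underline r$ on which, respectively:*

1. *every $\alpha$-competitive strategy with $t\,r_{\mathrm D}$ detectors has $\alpha\ge R^{1/(2^{t+1}-2)}/(4(t+1)^2)$;*
2. *every $\alpha$-competitive adaptive defender with $t$ rounds has $\alpha\ge R^{1/(3\cdot2^t-t-3)}/(4(t+1)^2)$.*

In both cases, a fixed ratio $\alpha>1$ requires $t=(1+o(1))\log_2\ln R$. Moreover, $3\cdot2^t-t-3<2^{t+2}-2$. Hence $t+1$ rounds that ignore all alarms have a better worst-case exponent than $t$ adaptive rounds.

### 5.3. Single-Use Locations

In the single-use model, two layers that rely on the same imperfect location no longer multiply. This changes the answer exponentially.

**Theorem 3.** *In the single-use model, for every integer $t\ge1$ and every $R\ge1$,*
$$\max\Big\{\frac{R^{1/(2t)}}{12(t+1)},\ \frac{R^{1/(4t)}}{12}\Big\}\ \le\ P_t(R)\ \le\ R^{1/(2t)}.$$
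*In particular, a fixed ratio $\alpha>1$ requires $t=\Theta(\ln R)$.*

## 6. Polynomial-Time Solution Methods

Under perfect detection, $V(\underline r)=0$ exactly when $r_{\mathrm D}$ monitoring sets cover $\mathcal E$. Attaining any finite ratio then requires approximating set cover. We therefore fix a rational $\bar p\in(0,1)$ and consider the repeatable model with $p_v\le\bar p$ for all $v$. Let
$$w=\ln\frac1{1-\bar p},\qquad \kappa=\frac{w}{\bar p}.$$

For $x\in\mathbb R_{\ge0}^{\mathcal V}$, define the relaxation
$$\tilde u_e(x)=\prod_{v:\,e\in\mathcal C_v}(1-p_v)^{x_v},\qquad \tilde V(r)=\min\Big\{W_{\tilde u(x)}(r):\ x\ge0,\ \sum_vx_v\le r_{\mathrm D}\Big\}.$$
If $K$ detectors are placed independently according to a distribution $\pi$ on $\mathcal V$, the undetection probabilities are $u_e^{\pi}=(1-\sum_{v:\,e\in\mathcal C_v}p_v\pi_v)^K$. Our algorithm selects $\pi$ by solving the convex program
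$$\min_\pi\ \max_{r\in\{\underline r,\dots,\bar r\}}\ W_{u^\pi}(r)\big/\tilde V(r). \tag{CP}$$

**Theorem 4.** *Consider the repeatable model with $p_v\le\bar p$ and $\bar r\le R\,\underline r$, and let $t\ge1$ be real.*

1. *For every integer $K\ge\kappa t\,r_{\mathrm D}$ and every $\varepsilon\in(0,1)$, a $(1+\varepsilon)R^{\exp(1-t)/2}$-competitive strategy with $K$ detectors can be computed in time polynomial in the input size, $K$, and $\log(1/\varepsilon)$.*
2. *Fix $t$, $R$, and $\alpha$ with $1\le\alpha<\exp(-(2w+6)t)\,R^{\exp(-t)/100}$. Unless NP = RP, no randomized polynomial-time algorithm samples from an $\alpha$-competitive strategy with at most $\kappa t\,r_{\mathrm D}$ detectors on all such instances. This holds even if every $p_v=\bar p$.*

*Hence, for fixed $\alpha>1$ and unless NP = RP, the factor in detectors needed to be $\alpha$-competitive in polynomial time is $(1+o(1))\,\kappa\ln\ln R$ as $R\to\infty$.*

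Independent placement is thus asymptotically optimal among efficient methods. For $\bar p\ge0.55$ we have $\kappa>1/\ln2$, so efficient computation costs more detectors than Corollary 1 requires. At $\bar p=0.9$, the leading constants are about 2.56 and 1.44.

## 7. Conclusion

We determined how additional detectors substitute for knowledge of the attack budget. The optimal exponent of the price of ignorance is $1/(2^{t+1}-2)$ for repeatable or perfect inspections, and $1/(2t)$ for single-use locations.

The upper bound of Theorem 1 uses little of the model. Lemmas 2 and 3 allow any compact set of undetection vectors. Their proofs, and that of Lemma 1, remain valid if the cube in the definition of $W_u$ is replaced by a compact convex down-closed subset of $\mathbb R^{\mathcal E}_{\ge0}$, with $m$ replaced by its largest coordinate sum. This covers, for example, capacitated path flows of unknown volume.

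Several questions remain open. For adaptive and for polynomial-time defenders, we have determined the exponent of $R$ only up to a constant factor. We have also not treated unknown detection probabilities, or learning across separate attacks.

# Proofs of Statements

Throughout, $u^{(x)}$ denotes a vector that attains $V(x)$. Concavity and $W_u(0)=0$ give
$$W_u(y)\le(y/x)\,W_u(x)\qquad\text{for } 0<x\le y, \tag{3}$$
and the same holds for $V$.

## Proof of Lemma 1

The function $W_u$ starts at zero and is piecewise linear. Its slopes are the entries of $u$ in nonincreasing order, followed by zero. This gives the stated properties.

Let $\rho\in[0,1]^{\mathcal E}$ have sum at most $r$. Then $\rho u\in[0,1]^{\mathcal E}$ has sum at most $W_u(r)$, so $\sum_e(\rho_eu_e)a_e\le W_a(W_u(r))$. Hölder's inequality gives
$$\sum_e\rho_eu_e^\eta\le\Big(\sum_e\rho_e\Big)^{1-\eta}\Big(\sum_e\rho_eu_e\Big)^\eta.$$
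Maximizing over $\rho$ proves (1). ∎

## Proof of Proposition 1

*Upper bound.* Let $g=V(\bar r)/V(\underline r)$ and $h=\bar r/(\underline r g)$. Then $g,h\ge1$ and $gh\le R$. Play a strategy optimal for $\underline r$ with probability $\lambda$, and one optimal for $\bar r$ otherwise. By (3), the loss against $r\in[\underline r,\bar r]$ is at most
$$\lambda\,(r/\underline r)\,V(\underline r)+(1-\lambda)V(\bar r).$$
This bound is affine in $r$ and $V$ is concave, so it suffices to compare them at the endpoints. The two ratios are $1+(1-\lambda)(g-1)$ and $1+\lambda(h-1)$.

If $g=h=1$, both equal one. Otherwise, $\lambda=(g-1)/(g+h-2)$ makes both equal to
$$1+\frac{(g-1)(h-1)}{(g-1)+(h-1)}\le1+\frac{\sqrt{(g-1)(h-1)}}2\le\frac{1+\sqrt{gh}}2 .$$

*Lower bound.* Let $R>1$, $r_{\mathrm D}=1$, and $m=\bar r=R\,\underline r$. One location monitors every component with detection probability $1-1/\sqrt R$. A second monitors all but $\underline r$ components perfectly. Then $V(\underline r)\le\underline r/\sqrt R$ and $V(\bar r)\le\underline r$.

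If the first location is used with probability $\lambda$, the ratios at these two budgets are at least $\lambda+(1-\lambda)\sqrt R$ and $\lambda\sqrt R+1-\lambda$. Their average is $(1+\sqrt R)/2$. ∎

## Proof of Lemma 2

Let $y_0$ be the least $r\ge\underline r$ with $\phi(r)\ge\alpha$. It exists because $V$ is continuous and bounded. For $r\in[\underline r,y_0)$, every $u$ satisfies $W_u(r)\le r<\alpha V(r)$.

If $V(m)<\alpha V(y_0)$, take $u=u^{(m)}$. For all $r\ge y_0$ we have $W_u(r)\le V(m)<\alpha V(r)$, so $u$ is admissible with infinite reach.

Otherwise, choose $x>y_0$ with $V(x)=\alpha V(y_0)$, and take $u=u^{(x)}$. For $r\in[y_0,x]$ we have $W_u(r)\le V(x)\le\alpha V(r)$. Thus $u$ is admissible with reach $y\ge x$. If $y$ is finite, then (2) and (3) give $\alpha V(y)\le(y/x)V(x)$. Therefore
$$\phi(y)\ge\alpha\phi(x)\ge\alpha\phi(y_0)\ge\alpha^2,$$
and
$$y=\phi(y)V(y)\ge\alpha\phi(y_0)\cdot\alpha V(y_0)=\alpha^2y_0\ge\alpha^2\underline r. \qquad∎$$

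## Proof of Lemma 3

For every $u$, the vector $a'=au^\eta$ is at most $a$. It is therefore admissible, with reach $y'\ge y$. Let $G(x)=x^{1-\eta}V(x)^\eta$. This function is continuous, and $G(y)\le y$.

Suppose that $G(x)<y$ for all $x\ge y$. Since $G$ is unbounded when $\eta<1$, we have $\eta=1$ and $V(m)<y$. Take $u=u^{(m)}$. For all $r\ge y$, (1) and (2) give
$$W_{a'}(r)\le W_a(V(m))\le W_a(y)=\alpha V(y)\le\alpha V(r).$$
Hence $y'=\infty$.

Otherwise, choose $x\ge y$ with $G(x)=y$, and take $u=u^{(x)}$. Both inequalities in (1), followed by (2), give
$$W_{a'}(x)\le W_a\big(W_{u^\eta}(x)\big)\le W_a(G(x))=\alpha V(y). \tag{4}$$
By monotonicity, $W_{a'}\le\alpha V$ on $[y,x]$, so $y'\ge x$.

Suppose that $y'$ is finite. If $\eta=1$, then $V(y')\ge V(x)=y$. For any $\eta$, (2), (3), and (4) give $\alpha V(y')=W_{a'}(y')\le(y'/x)\,\alpha V(y)$. Since $x/y=x/G(x)=\phi(x)^\eta$, we conclude that
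$$\phi(y')\ge\frac{x}{V(y)}=\phi(x)^\eta\,\phi(y)\ge\phi(y)^{1+\eta}. \qquad∎$$

## Lemma for Theorems 1 and 2

**Lemma 4.** *Partition the locations into blocks $0,\dots,t$, and let $S$ have at most $t$ detectors. There is a $j\in\{0,\dots,t\}$ such that exactly $j$ detectors of $S$ lie in blocks $0,\dots,j$, and these can be listed as $z_0,\dots,z_{j-1}$ with each $z_i$ in one of the blocks $0,\dots,i$.*

*Proof.* List the detectors as $z_0,z_1,\dots$ in nondecreasing order of block. Take the least $j$ such that $z_j$ does not exist or lies in a block numbered above $j$. ∎

We call this $j$ the *index* of $S$.

## Proof of Theorem 1

*Upper bound.* The case $R=1$ is trivial. Let $\alpha=R^{1/(2^{t+1}-2)}>1$, and let $\mathcal U$ be the set of undetection vectors of strategies with $r_{\mathrm D}$ detectors. Apply Lemma 2 once and then Lemma 3 with $\eta=1$ a further $t-1$ times, stopping if a reach is infinite. The resulting product is the undetection vector of a strategy with $t\,r_{\mathrm D}$ detectors.

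If some reach is infinite, we are done. Otherwise, let $y_1,\dots,y_t$ be the reaches. By induction, $\phi(y_i)\ge\alpha^{2^i}$. Also $y_1\ge\alpha^2\underline r$, and for $i\ge2$,
$$y_i=\phi(y_i)V(y_i)\ge\alpha^{2^i}y_{i-1}.$$
Hence $y_t\ge\alpha^{2+4+\dots+2^t}\,\underline r=R\,\underline r\ge\bar r$.

*Lower bound.* Let $B=R^{1/(2^{t+1}-2)}$. We may assume $B\ge4$, so that $A=\lfloor B/2\rfloor$ satisfies $A\ge\max\{2,B/3\}$. For $j=0,\dots,t$, define
$$N_j=\tfrac12(2A)^{2^j},\qquad m_j=N_1\cdots N_j,$$
with $m_0=1$. Then $N_j=2^jA\,N_0\cdots N_{j-1}$ and $m_t\le(2A)^{2^{t+1}-2}\le R$.

The components form groups $E_0,\dots,E_t$ with $|E_j|=m_j$. Block $j$ consists of one location, which monitors $E_j\cup\dots\cup E_t$ with detection probability $1-1/N_j$. Set $r_{\mathrm D}=\underline r=1$ and $\bar r=m_t$. Group sizes at least double, so placing the detector in block $j$ shows that
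$$V(m_j)\le\sum_{i<j}m_i+\frac{m_j}{N_j}\le\frac{3m_j}{N_j}.$$

Consider an $\alpha$-competitive strategy with $t$ detectors, and let $\theta_j$ be the probability that its positioning has index $j$. On that event, Lemma 4 shows that each component of $E_j$ has undetection probability at least
$$\frac1{N_0\cdots N_{j-1}}=\frac{2^jA}{N_j}.$$
Attacking all of $E_j$ therefore gives $\theta_j2^jA\le3\alpha$. Thus $1=\sum_j\theta_j\le6\alpha/A$, and $\alpha\ge A/6\ge B/18$. ∎

## Proof of Corollary 1

For part 1, Theorem 1 shows that $2^{t+1}-2\ge\ln R/\ln\alpha$ is sufficient and that $2^{t+1}-2\ge\ln R/\ln(18\alpha)$ is necessary.

For part 2, apply Theorem 1 with $\underline r=1$ and $\bar r=m$, and let $\alpha=m^{1/(2^{t+1}-2)}$. For each $r$, the $r$ largest entries of $u^\sigma$ sum to at most those of $\alpha u^{\sigma'}$. By Fan's dominance theorem [5], these inequalities imply $\|u^\sigma\|\le\alpha\|u^{\sigma'}\|$ for every norm in the statement.

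For part 3, set $\alpha=1$. Start from the admissible vector $u^{(\underline r)}$ and apply Lemma 3 with $\eta=1$ up to $t-1$ times. A finite final reach $y$ satisfies $\phi(y)\ge\phi(\underline r)^{2^{t-1}}>\phi(\bar r)$, so $y>\bar r$. ∎

## Proof of Theorem 2

Let $A\ge2$ be an integer, and let $N_j=A^{2^j}$ for $j=0,\dots,t$. Write $[N]=\{1,\dots,N\}$. The set of locations is $[N_t]$. Block $0$ is $[N_0]$, and block $j\ge1$ is $[N_j]\setminus[N_{j-1}]$. Block $j$ has at least $N_j/2$ locations.

Each component of the group $E_j$ has a *type* in
$$\Omega_j=[N_0]\times\dots\times[N_{j-1}],\qquad|\Omega_j|=N_j/A,$$
where $\Omega_0$ contains only the empty list. There are $c_j$ components of each type, with $c_j$ specified below. A component of $E_j$ is monitored perfectly from exactly those locations of $[N_j]$ that do not appear in its type.

Set $r_{\mathrm D}=1$, $r_0=1$, and $r_j=N_j|E_{j-1}|$ for $j\ge1$. The range of budgets is $[r_0,r_t]$. In both parts, the group sizes will at least double. A uniformly random location of block $j$ misses each component of $E_j\cup\dots\cup E_t$ with probability at most $2t/N_j$. Hence
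$$V(r_j)\le\sum_{i<j}|E_i|+\frac{2t\,r_j}{N_j}\le\frac{2(t+1)\,r_j}{N_j}. \tag{5}$$

*Part 1.* Take $c_j=Ar_j/N_j$, which is an integer. Then $|E_j|=r_j$ and $r_t=A^{2^{t+1}-2}$. A positioning of index $j$ leaves unmonitored the components of $E_j$ of type $(z_0,\dots,z_{j-1})$. If index $j$ has probability $\theta_j$, then attacking all of $E_j$ causes an expected loss of at least $\theta_jAr_j/N_j$.

*Part 2.* Take $c_j=r_j$. Then
$$r_t=\prod_{j=1}^t\frac{N_jN_{j-1}}A=A^{3\cdot2^t-t-3}.$$
Let $S$ be the positioning that the adaptive defender accumulates if no alarm ever sounds. It depends only on her own randomness. Let $\theta_j$ be the probability that $S$ has index $j$.

The attacker with budget $r_j$ draws a type uniformly from $\Omega_j$ and attacks all components of $E_j$ of that type. With probability $\theta_jA/N_j$, the index of $S$ is $j$ and the drawn type is $(z_0,\dots,z_{j-1})$. In that event no alarm sounds, by induction on the rounds, and all $r_j$ attacks go undetected. Some fixed type therefore causes an expected loss of at least $\theta_jAr_j/N_j$.

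In both parts, (5) gives $\theta_jA\le2(t+1)\alpha$. Summing over $j$ yields $\alpha\ge A/(2(t+1)^2)$. Let $B$ be the power of $R$ in the respective statement. The claim is trivial if $B<2$. Otherwise, $A=\lfloor B\rfloor\ge B/2$ gives $r_t\le R$ and the stated bound. ∎

## Proof of Theorem 3

*Upper bound.* Let $\alpha=R^{1/(2t)}$. By (3) and monotonicity, $W_{u^{(x)}}\le\alpha V$ on $[x/\alpha,\alpha x]$. Take the union of positionings drawn from strategies optimal for the budgets $\alpha^{2i-1}\underline r$, where $i=1,\dots,t$. Its undetection vector is at most that of each strategy, and the corresponding intervals cover $[\underline r,\bar r]$.

*Lower bound.* Let $J\ge t$ and $A\ge2$ be integers, and let $k=2tJ$. For $j=0,\dots,J$, the group $E_j$ consists of $k$ cells of $A^{2j}$ components each. Every cell has its own location, which monitors it perfectly. For $j\ge1$, one background location monitors all of $E_j$ with detection probability $1-A^{-j}$. Set $r_{\mathrm D}=k+J$, $\underline r=k$, and $\bar r=kA^{2J}$.

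Using all background locations and all cell locations of $E_j$ shows that
$$V(|E_j|)\le\sum_{i<j}kA^i+kA^{2j}A^{-j-1}\le3kA^{j-1}.$$

Consider an $\alpha$-competitive strategy with $t\,r_{\mathrm D}$ detectors. Let $n_j$ be the expected number of cells of $E_j$ whose own location is unused. If $E_j$ is attacked, each such cell contributes a loss of at least $A^j$, because the background location can be used only once. Hence $n_j\le3\alpha k/A$. On the other hand,
$$\sum_jn_j\ge(J+1)k-t(k+J)=\big(J+\tfrac12-t\big)k.$$
Thus $\alpha\ge A(J+\frac12-t)/(3(J+1))$. This bound is $A/(6(t+1))$ for $J=t$, and $A/6$ for $J=2t$. Take $A=\lfloor R^{1/(2J)}\rfloor$. If this is less than 2, the corresponding claim is trivial. ∎

## Proof of Theorem 4

### Part 1

Given a strategy $\sigma$ with $r_{\mathrm D}$ detectors, let $x_v$ be the expected number of detectors at $v$. Jensen's inequality gives $u^\sigma\ge\tilde u(x)$, so $\tilde V\le V$. It therefore suffices to bound the value of (CP) and to solve it.

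We apply Lemmas 2 and 3 to the compact set $\mathcal U=\{\tilde u(x):x\ge0,\ \sum_vx_v\le r_{\mathrm D}\}$, with $\phi$ and the reach defined from $\tilde V$. Fix $\alpha>R^{\exp(1-t)/2}$. If $t>1$, choose an integer $N$ so large that $\eta=(t-1)/N$ is at most one and $D=(1+\eta)^N$ satisfies $\alpha^{2D}\ge R$. This is possible because $D\to\exp(t-1)$. If $t=1$, take $N=0$ and $D=1$.

Apply Lemma 2 once and Lemma 3 up to $N$ times. Since $\tilde u(x)\,\tilde u(x')^\eta=\tilde u(x+\eta x')$, the resulting vector is $\tilde u(x)$ for some $x$ with $\sum_vx_v\le t\,r_{\mathrm D}$. If its reach $y$ is finite and $y_1$ is the first reach, then
$$y=\phi(y)\tilde V(y)\ge\phi(y_1)^D\,\tilde V(y_1)=\phi(y_1)^{D-1}y_1\ge\alpha^{2D}\underline r\ge\bar r.$$
Hence $W_{\tilde u(x)}\le\alpha\tilde V$ on $[\underline r,\bar r]$.

Choose a distribution $\pi\ge x/(t\,r_{\mathrm D})$. The function $-\ln(1-p)/p$ is increasing, so $\kappa p_v\ge-\ln(1-p_v)$. Consequently,
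$$u^\pi_e\le\exp\Big(-K\sum_{v:\,e\in\mathcal C_v}p_v\pi_v\Big)\le\exp\Big(-\kappa\sum_{v:\,e\in\mathcal C_v}p_vx_v\Big)\le\tilde u_e(x).$$
The value of (CP) is thus at most $\alpha$. As $\alpha$ was arbitrary, it is at most $R^{\exp(1-t)/2}$.

Each $\tilde V(r)$, and then (CP), is the minimum of a convex function over a simplex. These functions can be evaluated to any precision in polynomial time. Since $\tilde V(r)\ge(1-\bar p)^{r_{\mathrm D}}$, their Lipschitz constants and the required precisions have polynomial encoding length. The ellipsoid method [9] therefore gives the stated running time.

### Part 2

We use the following result of Feige [6] and Feige et al. [7]. *For every $\delta>0$, given a set system and an integer $k$, it is NP-hard to distinguish between these two cases:*

- **Yes:** *some $k$ sets cover the ground set.*
- **No:** *for every $n$, any $n$ sets leave at least a fraction $\exp(-n/k)-\delta$ of the ground set uncovered.*

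The usual statement has $(1-1/k)^n$ in place of $\exp(-n/k)$, for $n$ up to an arbitrary constant multiple of $k$. It implies ours, since bounded $k$ can be handled by enumeration and our bound is vacuous for $n\ge k\ln(1/\delta)$.

We need two consequences. First, a disjoint union of $c$ copies falls in the same case with parameter $ck$, by convexity. Second, in the No case, place $n$ detectors with detection probability $\bar p$ on the sets, allowing repetitions. The average undetection probability is the expected fraction left uncovered when each detector is retained independently with probability $\bar p$. By Jensen's inequality, it is at least
$$\exp(-\bar pn/k)-\delta. \tag{6}$$

*Parameters.* Let
$$J=\lceil\exp(t/2+5/4)\rceil\le5\exp(t/2),\qquad g=\frac{\ln R-(w+1)J}{2wJ^2}.$$
Then $wg/2\ge\exp(-t)(\ln R)/100-(w+1)$. Since $t\ge1$, the hypothesis on $\alpha$ implies
$$12J\alpha<\exp\big(w(g/2-t)\big). \tag{7}$$
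In particular, $g>0$. For $j=1,\dots,J$, define
$$\ell_j=g\Big(\frac J{J+1-j}\Big)^2,\qquad h_j=\lceil\ell_j\rceil,\qquad q_j=(1-\bar p)^{h_j},$$
and let $H=\prod_jh_j$. All of these are constants.

*Construction.* Set $r_{\mathrm D}=Hk$. Block $j$ has $h_j$ *coordinates*. Each coordinate carries a disjoint union of $H/h_j$ copies of the given set system, whose parameter is $r_{\mathrm D}/h_j$. Let $\Omega$ be the product of the ground sets of all coordinates.

The group $E_j$ is a disjoint union of copies of $\Omega$, of total size $m_j$, where $m_1=|\Omega|$ and $m_j=\lceil1/q_j\rceil m_{j-1}$. Each set of each coordinate in block $j$ is a location with detection probability $\bar p$. It monitors the components of $E_j\cup\dots\cup E_J$ whose entry in that coordinate belongs to the set.

Take $\underline r=m_1$ and $\bar r=m_J$. The instance has polynomial size. Since $\sum_j\ell_j\le2gJ^2$,
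$$\ln(\bar r/\underline r)\le\sum_j\big(1+w(\ell_j+1)\big)\le2wgJ^2+(w+1)J=\ln R.$$
For a positioning $S$, let $\bar u_j(S)$ be the average of $u(S,e)$ over $E_j$. The quantity $Z(S)=\sum_j\bar u_j(S)/q_j$ is computable in polynomial time.

*Yes case.* Covering every coordinate of block $j$ takes at most $r_{\mathrm D}$ detectors. It gives undetection probability at most $q_j$ on $E_j\cup\dots\cup E_J$. Group sizes at least double, so
$$V(m_j)\le\sum_{i<j}m_i+q_jm_j\le3q_jm_j.$$
Every $\alpha$-competitive strategy therefore has $\mathbb E\,\bar u_j(S)\le3\alpha q_j$ for all $j$, and so $\mathbb E\,Z(S)\le3J\alpha$.

*No case.* Let $S$ place $\xi_j\kappa r_{\mathrm D}$ detectors in block $j$, where $\sum_j\xi_j\le t$. Write $X_j=\sum_{i\le j}\xi_i\ell_i$ and $X_0=0$.

The average $\bar u_j(S)$ factors over the coordinates of blocks $1,\dots,j$. By (6), a coordinate of block $i$ with $n$ detectors contributes at least $\exp(-\bar pnh_i/r_{\mathrm D})-\delta$. The number of factors is constant, and each exponential is at least the constant $\exp(-wth_J)$. Thus, for a sufficiently small constant $\delta$,
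$$\bar u_j(S)\ge\tfrac12\exp\Big(-w\sum_{i\le j}\xi_ih_i\Big)\ge\tfrac12\exp\big(-w(X_j+t)\big). \tag{8}$$

We claim that $X_j\le\ell_j-g/2$ for some $j$. Because the $\ell_j$ increase, the sum $\sum_j\xi_j=\sum_j(X_j-X_{j-1})/\ell_j$ is a linear combination of $X_1,\dots,X_J$ with positive coefficients. If the claim failed, we would obtain
$$t>\frac12+\sum_{j=2}^J\Big(1-\frac{\ell_{j-1}}{\ell_j}\Big)=\frac12+\sum_{i=2}^J\Big(\frac2i-\frac1{i^2}\Big)\ge2\ln J-\frac52\ge t,$$
a contradiction. For this $j$, we combine $q_j\le\exp(-w\ell_j)$ with (8) and (7) to get
$$Z(S)\ge\tfrac12\exp\big(w(g/2-t)\big)>6J\alpha .$$

*Distinguishing the cases.* Fix a rational threshold strictly between $6J\alpha$ and $\frac12\exp(w(g/2-t))$. Run the supposed algorithm, and accept if it returns a positioning $S$ with at most $\kappa t\,r_{\mathrm D}$ detectors and with $Z(S)$ below the threshold. This test never accepts in the No case. By Markov's inequality, it accepts with probability at least $1/2$ in the Yes case. Hence NP = RP.

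### The final assertion

Fix $\alpha>1$. Part 1 attains the ratio $\alpha$ with $t=\ln\ln R+O(1)$. Unless NP = RP, part 2 forces
$$\exp(-t)\ln R\le100\big(\ln\alpha+(2w+6)t\big),$$
and therefore $t\ge\ln\ln R-\ln\ln\ln R-O(1)$. ∎
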